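\documentclass{amsart}

\usepackage[colorlinks]{hyperref}
\usepackage{mathtools,amssymb,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\newcommand*{\rset}{\mathbb{R}}
\newcommand*{\nset}{\mathbb{N}}
\newcommand*{\zset}{\mathbb{Z}}
\newcommand*{\Prsp}[1]{\mathcal{P}(#1)}
\newcommand*{\M}{\mathcal{M}}
\newcommand*{\Cset}{\mathcal{C}}
\newcommand*{\mean}{\mathfrak{m}}
\newcommand*{\diff}{\,d}
\newcommand*{\eqset}{\coloneqq}

\begin{document}
\title{Tests for finiteness of the Monge--Kantorovich distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

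\begin{abstract}
A transportation cost $J$ divides the space $\Prsp{X}$ of all probability measures into classes within which $J$ is finite. We ask how to decide whether two measures lie in the same class. For every proper cost function satisfying a weak triangle inequality we construct a series test whose terms are computed on bounded shells, and for the cost $|x-y|^p$ we find exactly how wide the shells must be. On the line, quantile functions reduce the question to whether a difference of two functions belongs to $L^q$. We prove that for convex costs on $\rset^d$, $d\ge2$, no Borel construction does this, either for $L^q$ with $q<\infty$ or for any other Banach lattice of finite cotype.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the relation $J(\mu,\nu)<\infty$ on the space $\Prsp{X}$ of all probability measures, where $J$ is the optimal transportation cost generated by a cost function $c$. In his work on Fr\'echet barycenters~\cite{Kroshnin}, A.~Kroshnin showed that under a weak triangle inequality for $c$ this relation is an equivalence, and described the topology of each class. Measures with a finite moment form just one of the classes, and a finite family of measures has a barycenter exactly when it lies in a single class. It is therefore natural to ask how one can recognize that two measures are equivalent.

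For $X=\rset$ and $c(x,y)=|x-y|^p$, $p\ge1$, the answer is given by the quantile function $Q(\mu)$:
\[
J(\mu,\nu)<\infty \iff Q(\mu)-Q(\nu)\in L^p(0,1).
\]
We call any Borel map $Q$ with such a property a \emph{test}, and allow other Banach spaces in place of $L^p$. A test need not be continuous or linear, and it need not give any estimate of the value of $J$.

We show first that a test exists for every cost function with compact balls that satisfies the weak triangle inequality. It has the form
\begin{equation}\label{eq:series}
J(\mu,\nu)<\infty \iff \sum_k \max_{1\le i\le n_k}\bigl|a_{k,i}(\mu)-a_{k,i}(\nu)\bigr|^p<\infty,
\end{equation}
where the numbers $a_{k,i}(\mu)$ depend only on the part of $\mu$ in a bounded shell (Theorem~\ref{thm:existence}). For metric costs the underlying decomposition goes back to N.~Kalton~\cite{Kalton2004}, and dyadic shells suffice. For other costs dyadic shells are a standard source of upper bounds~\cite{FournierGuillin,StaudtHundrieser}, but they cannot give a criterion. Indeed, for $|x-y|^p$ on $\rset^d$, $d\ge2$, a criterion of any form whatever that adds up contributions of shells exists iff their overlaps extend from radius $r$ to a radius of order at least $r^p$ (Theorem~\ref{thm:width}).

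Our main result is that the maxima in~\eqref{eq:series} cannot be removed. If $c(x,y)=g(x-y)$ on $\rset^d$ with $g$ convex, then a test with values in some $L^q$, $q<\infty$, or in any Banach lattice of finite cotype, exists iff $d=1$ (Theorem~\ref{thm:main}). So already in the plane nothing can replace the quantile function, even if one only wants to know whether the cost is finite. For the concave costs $|x-y|^p$, $p<1$, an $\ell^1$-test exists in every dimension.

The closest earlier results concern embeddings of the class of measures with a finite moment. A.~Naor and G.~Schechtman~\cite{NaorSchechtman} proved that the Kantorovich--Rubinstein norm on the plane admits neither a bi-Lipschitz embedding into $L^1$ nor a uniform embedding into Hilbert space; see~\cite{GORY} for recent distortion bounds. A.~Andoni, A.~Naor and O.~Neiman~\cite{ANN} excluded uniform embeddings of the $p$-Wasserstein space over $\rset^3$, $p>1$, into spaces of nontrivial type. We pass from tests to embeddings by a category argument of the kind introduced for sequence spaces by R.~Dougherty and G.~Hjorth~\cite{DoughertyHjorth} and developed by L.~Ding~\cite{Ding}. The embedding theorems just quoted do not cover the plane, or costs of linear growth, when $q>2$, so we prove the statement that we need.

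Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:local} we construct the test~\eqref{eq:series} and determine the width of the shells. Section~\ref{sec:plane} is devoted to the Kantorovich--Rubinstein norm on the plane. In Section~\ref{sec:euclidean} we turn to costs on $\rset^d$, and the main theorem is obtained in Subsection~\ref{subsec:main}.

\section{Equivalence classes and tests}\label{sec:prelim}

\subsection{Notations}

Let $X$ be a Polish space. We endow $\Prsp{X}$ with the topology of weak convergence and its Borel $\sigma$-algebra, and write $T_\#\mu$ for the image of $\mu$ under a map $T$. Let $c\ge0$ be a continuous function on $X\times X$ vanishing exactly on the diagonal, and let $J(\mu,\nu)\in[0,\infty]$ be the infimum of $\int c\diff\gamma$ over all transport plans $\gamma$ from $\mu$ to $\nu$. By Kantorovich duality~\cite[Theorem~5.10]{Villani},
\begin{equation}\label{eq:duality}
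J(\mu,\nu)=\sup\Bigl(\int\phi\diff\mu-\int\psi\diff\nu\Bigr)
\end{equation}
over all \emph{admissible} pairs, i.e.\ bounded continuous functions with $\phi(x)-\psi(y)\le c(x,y)$.

We work under the hypotheses of~\cite[Section~3]{Kroshnin}.

\begin{assumption}\label{asm}
There are constants $A,B$ such that
\[
c(x,y)\le A+B\bigl(c(x,z)+c(z,y)\bigr)
\]
for all $x,y,z$, and this remains true if the arguments are swapped in either or both terms on the right. For some $x_0\in X$ all sets $\{x: c(x_0,x)\le r\}$ are compact.
\end{assumption}

The same inequalities then hold for $J$~\cite[Lemma~3.2]{Kroshnin}, so $J(\mu,\nu)<\infty$ is an equivalence relation, denoted by $\mu\sim\nu$. It does not change if $c$ is replaced by $c'$ such that the ratio of $1+c$ and $1+c'$ is bounded away from $0$ and $\infty$.

\subsection{Tests}

\begin{definition}
Let $Y$ be a separable Banach space, linearly and continuously embedded in a Polish topological vector space $V$. A \emph{$Y$-test} is a Borel map $Q\colon\Prsp{X}\to V$ such that $\mu\sim\nu$ iff $Q(\mu)-Q(\nu)\in Y$.
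\end{definition}

The main examples are $\ell^q\subset\rset^\nset$ and $L^q\subset L^0$, where $L^0$ carries the topology of local convergence in measure.

Recall that a Banach space has \emph{finite cotype} iff it does not contain the spaces $\ell^\infty_n$ with uniformly bounded distortion. This property passes to subspaces and ultrapowers. We use two facts about a separable Banach lattice $Y$ of finite cotype.
\begin{enumerate}
\item[(L1)] $Y$ is order continuous and can be realized as an ideal of measurable functions on a probability space. It is $q$-concave for some $q<\infty$, that is, $(\sum\|y_i\|^q)^{1/q}\le C_Y\|(\sum|y_i|^q)^{1/q}\|$ for all finite families~\cite[Sections~1.b and~1.f]{LT}.
\item[(L2)] Every ball of $Y$ is uniformly homeomorphic to a bounded subset of a Hilbert space. This is the theorem of Odell--Schlumprecht~\cite{OdellSchlumprecht} and Chaatit~\cite{Chaatit} on unit spheres, extended to balls by homogeneity.
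\end{enumerate}
Let $Y(\ell^1)$ be the lattice of sequences $(y_i)$ in $Y$ with $\sum|y_i|\in Y$, normed by $\|\sum|y_i|\|$. It is separable by order continuity and $q$-concave by Minkowski's inequality. Hence it has finite cotype, and (L2) applies to it as well.

\section{Local tests}\label{sec:local}

Let us start with the case $c=\rho^p$, where $\rho$ is a metric on $X$ and $p\ge1$. Write $|x|\eqset\rho(x,x_0)$ and take radii and shells
\begin{equation}\label{eq:shells}
0=r_0=r_1<r_2<\dots,\qquad r_{k+1}\ge2r_k,\qquad U_k\eqset\{x: r_k<|x|<r_{k+2}\}.
\end{equation}
Each point lies in at most two shells. Collapsing the complement of $U_k$ to a point, in the spirit of~\cite{FigalliGigli}, gives the bounded pseudometric
\[
\rho_k(x,y)\eqset\min\bigl\{\rho(x,y),\,D_k(x)+D_k(y)\bigr\},\qquad D_k(x)\eqset\rho(x,X\setminus U_k).
\]
Let $J_k$ be the transportation cost for $\rho_k^p$. It depends only on the restrictions of its arguments to $U_k$.

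\begin{lemma}[localization]\label{lem:local}
Suppose that $r_{k+1}\ge\kappa r_k^p$ for all $k$ and some $\kappa\in(0,1]$. Then there is $C=C(p,\kappa)$ such that for all $\mu,\nu\in\Prsp{X}$
\[
\frac14\sum_{k\ge0}J_k(\mu,\nu)\le J(\mu,\nu)\le C\Bigl(1+\sum_{k\ge0}J_k(\mu,\nu)\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\rho_k\le\rho$, and $\rho_k(x,y)=0$ unless $x$ or $y$ lies in $U_k$. Hence $\sum\rho_k^p\le4\rho^p$, which gives the first inequality.

Take an admissible pair $(\phi,\psi)$ and subtract $\sup_x\bigl(\phi(x)-(2|x|)^p\bigr)$ from both functions. Since $\rho^p(x,y)\le(2|x|)^p+(2|y|)^p$, we now have $\phi(x)\le(2|x|)^p$ and $\psi(y)\ge-(2|y|)^p$. The pairs $(\phi_+,\psi_+)$ and $(\psi_-,\phi_-)$ are admissible, and
\[
\int\phi\diff\mu-\int\psi\diff\nu=\Bigl(\int\phi_+\diff\mu-\int\psi_+\diff\nu\Bigr)+\Bigl(\int\psi_-\diff\nu-\int\phi_-\diff\mu\Bigr).
\]
By symmetry it is enough to bound the expression in~\eqref{eq:duality} when $0\le\phi(x)\le(2|x|)^p$ and $\psi\ge0$.

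Put $\eta\eqset3^{-p}\kappa/4$, let $T_k$ be the nearest point projection of $\rset$ onto $[r_{k+1},r_{k+2}]$, and define
\[
\phi_k(x)\eqset T_k\bigl(\eta\phi(x)+|x|\bigr)-T_k(|x|),\qquad \psi_k(y)\eqset T_k\bigl(\eta\psi(y)+|y|\bigr)-T_k(|y|).
\]
These functions are nonnegative, $\sum\phi_k=\eta\phi$ and $\sum\psi_k=\eta\psi$. We claim that
\begin{equation}\label{eq:slice}
\phi_k(x)-\psi_k(y)\le(6^p+1)\bigl(\rho_k^p(x,y)+\mathbf 1_{U_k}(x)\bigr).
\end{equation}
We may assume $\phi_k(x)>0$. Then $|x|<r_{k+2}$ and $\eta(2|x|)^p+|x|>r_{k+1}$. The latter forces $|x|>3r_k/2$, because $\kappa r_k^p/4+3r_k/2\le r_{k+1}$. So $x\in U_k$ and $D_k(x)\ge\min\{|x|/3,\,r_{k+2}-|x|\}$. Therefore
\[
\phi_k(x)-\psi_k(y)\le\phi_k(x)\le\min\bigl\{(2|x|)^p,\,r_{k+2}-|x|\bigr\}\le\bigl(6D_k(x)\bigr)^p+D_k(x).
\]
As $T_k$ is nondecreasing and $1$-Lipschitz, we also have $\phi_k(x)-\psi_k(y)\le\rho^p(x,y)+2\rho(x,y)$. These two bounds and the inequality $t\le1+t^p$ give~\eqref{eq:slice}.

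Integrating~\eqref{eq:slice} against an optimal plan for $J_k$ and summing over $k$, we obtain
\[
\eta\Bigl(\int\phi\diff\mu-\int\psi\diff\nu\Bigr)\le(6^p+1)\Bigl(2+\sum_kJ_k(\mu,\nu)\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}[existence of a test]\label{thm:existence}
Under Assumption~\ref{asm} there are $p\ge1$, integers $n_k$ and Borel functions $a_{k,i}\colon\Prsp{X}\to\rset$, each depending only on the restriction of the measure to a compact set, such that~\eqref{eq:series} holds. In particular, there is a $Y$-test with $Y=(\bigoplus_k\ell^\infty_{n_k})_{\ell^p}$.
\end{theorem}

\begin{proof}
Cover each compact set $\{j\le c(x_0,\cdot)\le j+1\}$ by finitely many sets $\{c(\cdot,z)<1\}$ with centers $z$ in that set. Let $X_0$ consist of $x_0$ and all the centers. There is a Borel map $\pi\colon X\to X_0$ with $c(x,\pi(x))<1$, so $\mu\sim\pi_\#\mu$ for every $\mu$.

The function equal to $1+c(x,y)+c(y,x)$ for $x\ne y$ and to $0$ for $x=y$ is symmetric and satisfies the triangle inequality up to a constant factor. By~\cite{MaciasSegovia}, on $X_0$ it is comparable to $\rho^p$ for some metric $\rho$ and some $p\ge1$. Bounded subsets of $(X_0,\rho)$ are finite, and $1+\rho^p$ is comparable to $1+c$. Apply Lemma~\ref{lem:local} to $(X_0,\rho)$ with any suitable radii and put $W_k\eqset J_k^{1/p}$. Then
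\[
\mu\sim\nu\iff\sum_kW_k^p(\pi_\#\mu,\pi_\#\nu)<\infty.
\]
Since $U_k$ is finite, $W_k$ is a continuous and totally bounded pseudometric on $\Prsp{X_0}$. Take a $2^{-k}$-net $\sigma_{k,1},\dots,\sigma_{k,n_k}$ for it and set $a_{k,i}(\mu)\eqset W_k(\pi_\#\mu,\sigma_{k,i})$. This number depends only on the restriction of $\mu$ to the precompact set $\pi^{-1}(U_k)$. By the triangle inequality, $\max_i|a_{k,i}(\mu)-a_{k,i}(\nu)|$ differs from $W_k(\pi_\#\mu,\pi_\#\nu)$ by at most $2^{1-k}$.
\end{proof}

For $p>1$ the radii in Lemma~\ref{lem:local} grow doubly exponentially. Let us show that no choice of the local terms avoids this.

\begin{theorem}[width of the shells]\label{thm:width}
Let $X=\rset^d$, $d\ge2$, $x_0=0$, and $c(x,y)=|x-y|^p$, $p\ge1$. For shells as in~\eqref{eq:shells} the following conditions are equivalent:
\begin{enumerate}
\item there are functions $t_k(\mu,\nu)\ge0$, depending only on the restrictions of $\mu$ and $\nu$ to $U_k$, such that $\mu\sim\nu$ iff $\sum_kt_k(\mu,\nu)<\infty$;
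\item $\inf_{k\ge2}r_{k+1}/r_k^p>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:local} gives $(2)\Rightarrow(1)$. Assume that (2) fails, and put $M_n\eqset2^{-n}/5$ for $n\ge1$. Choose indices $k_n$ with $k_{n+1}\ge k_n+2$ so that the numbers
\[
a_n\eqset r_{k_n},\qquad b_n\eqset r_{k_n+1},\qquad m_n\eqset M_n/(\pi b_n)
\]
satisfy $a_n\ge1$ and $m_na_n^p\ge1$. Fix a unit vector $e$ and let $S_n$ be the segment $[a_ne,b_ne]$. Let $\lambda_n$ consist of a uniformly distributed mass $M_n$ on each of the segments $\pm S_n$ and an atom of mass $M_n$ at each of the points $a_ne$, $b_ne$. With $y_n\eqset\frac32a_ne$, define
\[
\mu\eqset m_0\delta_0+\sum_n(\lambda_n+m_n\delta_{y_n}),\qquad \nu\eqset m_0\delta_0+\sum_n(\lambda_n+m_n\delta_{-y_n}),
\]
where $m_0\ge0$ makes the total mass equal to one. The segment $S_n$ is at distance at least $a_n/2$ from the rest of the supports, and $\mu(S_n)-\nu(S_n)=m_n$. Hence $J(\mu,\nu)\ge\sum m_n(a_n/2)^p=\infty$.

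Obtain $(\mu',\nu')$ from $(\mu,\nu)$ by spreading, for every $n$, the atom at $a_ne$ uniformly over a half-circle from $a_ne$ to $-a_ne$. Obtain $(\mu'',\nu'')$ by doing this with the atoms at $b_ne$ instead. In either pair, $y_n$ and $-y_n$ are joined by a curve of length $l\le6b_n$ on which the modified $\lambda_n$ dominates $m_n$ times arc length. On $[0,l]$, the monotone plan from $m_n(\delta_0+dt)$ to $m_n(dt+\delta_l)$ moves no point by more than $1$. So the atom at $y_n$ can be exchanged for the one at $-y_n$ at a cost of at most $m_n(l+1)\le3M_n$. It follows that $\mu'\sim\nu'$ and $\mu''\sim\nu''$.

The sphere of radius $a_n$ meets only the shell $U_{k_n-1}$, and the sphere of radius $b_n$ meets only $U_{k_n}$. Thus on every shell the pair $(\mu,\nu)$ coincides with one of the two modified pairs. Under (1) we would have
\[
\sum_kt_k(\mu,\nu)\le\sum_kt_k(\mu',\nu')+\sum_kt_k(\mu'',\nu'')<\infty,
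\]
a contradiction.
\end{proof}

\begin{remark}
The modifications do not change the distribution of $|x|$. So (2) is necessary even if each $t_k$ may also depend on the entire radial distributions of $\mu$ and $\nu$.
\end{remark}

\section{The Kantorovich--Rubinstein norm on the plane}\label{sec:plane}

Let $\M$ be the space of finitely supported signed measures on $\rset^2$ of total mass zero, with the norm
\[
\|u\|\eqset\sup\Bigl\{\int\phi\diff u:\phi\text{ is $1$-Lipschitz}\Bigr\}.
\]
For a segment $I=[a,b]$ put $m_I\eqset(\delta_b-\delta_a)/|b-a|$. Denote by $\Cset$ the convex hull of all $m_I$ with $I$ horizontal and directed to the right. It lies in the unit ball of $\M$.

We will show that from any point of $\Cset$ one can make a step of definite length which stays in $\Cset$ and is almost undetected by a given positive definite function. A uniformly continuous map into a lattice turns a suitable chain of such steps into almost disjoint vectors with a bounded sum, and finite cotype then forces one of them to be small.

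\subsection{Oscillating measures}

The first lemma is a variant of the argument of~\cite{NaorSchechtman}, which combines Fourier expansion with the Sobolev inequality and goes back to S.~Kislyakov. Let $\Gamma\eqset\{0,\dots,n\}^2$, and let $\mathcal E$ be the set of the $n^2$ horizontal unit edges of $\Gamma$ below its top row, directed to the right.

\begin{lemma}\label{lem:grid}
For any $\delta>0$ there are $n$ and symmetric random elements $\bm\sigma,\bm\tau$ of $\M$, taking finitely many values, all supported on $\Gamma$, such that:
\begin{enumerate}
\item every value of $\bm\sigma$ has the form $\sum_{e\in\mathcal E}\omega_em_e$ with $|\omega_e|\le1$;
\item for every value $\sigma$ of $\bm\sigma$ there is a $1$-Lipschitz function $\phi$ on $[0,n]^2$, vanishing on the boundary, with $\int\phi\diff\sigma=n^2/(4\pi)$;
\item $\|\bm\tau\|\le\delta n^2$, and $\E|\xi(\bm\sigma)|\le\E|\xi(\bm\tau)|$ for every linear functional $\xi$.
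\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=(k_1,k_2)$ run over the pairs with $1\le k_2\le k_1<n$ and $k_1$ even. Put
\[
\phi_k(t)\eqset\sin\frac{\pi k_1t_1}n\,\sin\frac{\pi k_2t_2}n,\qquad \sigma_k\eqset\frac{k_1}n\sum_{t\in\Gamma}\phi_k(t)\delta_t,\qquad S\eqset\sum_kk_1^{-2}.
\]
Notice that $S\to\infty$ as $n\to\infty$. Let $\bm\sigma=\pm\sigma_k$, with a random sign and with $k$ chosen with probability $k_1^{-2}/S$. Let $\bm\tau=\pm2n(n+1)S^{-1/2}m_e$, where $e$ is uniformly distributed over all $2n(n+1)$ edges of $\Gamma$. Then $\|\bm\tau\|\le\delta n^2$ for large $n$.

Since $k_1$ is even, each row has $\sigma_k$-mass zero. For $\theta=\pi k_1/n$ the partial sums of $\sum_j\sin j\theta$ are bounded by $1/\sin(\theta/2)\le n/k_1$. Summation along the rows gives (1). The functions $2\phi_k/n$ are orthonormal in $\ell^2(\Gamma)$ and $|\nabla\phi_k|\le\pi k_1/n$, so (2) holds with $\phi=\pm n\phi_k/(\pi k_1)$.

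On measures supported on $\Gamma$, a functional $\xi$ is represented by a function on $\Gamma$ with zero mean. Let $v$ be the sum of its absolute increments over all edges. Joining any two points by a row and a column and averaging, we get $\|\xi\|_1\le(n+1)v$. Hence the sum of the row maxima of $|\xi|$ is at most $v+\|\xi\|_1/(n+1)\le2v$, and the same holds for columns. Bounding $\xi(t)^2$ by the product of its row and column maxima gives $\|\xi\|_2\le2v$. Now by the Cauchy--Schwarz and Bessel inequalities
\[
\E|\xi(\bm\sigma)|=\frac1{2S}\sum_k\frac{|\langle\xi,2\phi_k/n\rangle|}{k_1}\le\frac{\|\xi\|_2}{2\sqrt S}\le\frac v{\sqrt S}=\E|\xi(\bm\tau)|.\qedhere
\]
\end{proof}

To pass from first moments to characteristic functions we use many copies with heavy-tailed amplitudes. This is a quantitative form of an idea of Kalton~\cite{Kalton1985}, also used in~\cite{NaorSchechtman}.

\begin{lemma}\label{lem:amplitudes}
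For $\bm\sigma,\bm\tau$ as above there are bounded random variables $\bm R,\bm R'\ge0$, independent of them, with $\E\bm R'=3\E\bm R>0$ and the following property. For every linear functional $\xi$ the numbers $\alpha\eqset\E\cos\xi(\bm R\bm\sigma)$ and $\beta\eqset\E\cos\xi(\bm R'\bm\tau)$ satisfy $\beta\ge0$ and $1-\alpha\le C_0(1-\beta)$, where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Take $M\ge2$ such that each value of $\bm\sigma$ and of $\bm\tau$ has probability at least $1/M$. Let $\bm R$ and $\bm R'$ have density $1/(2Mt^2)$ on $[1,M]$ and on $[1/M,M^2]$ respectively, with the remaining mass at zero. Then $\E\bm R'=3\E\bm R$. Since $\bm R'=0$ with probability at least $1/2$, we have $\beta\ge0$.

Put $s\eqset\E|\xi(\bm\tau)|$; the case $s=0$ is trivial. Both $|\xi(\bm\sigma)|$ and $|\xi(\bm\tau)|$ are at most $Ms$, so $\E\xi(\bm\sigma)^2\le Ms^2$. For $r\ge0$ we have $\int_1^M(1-\cos rt)t^{-2}\diff t\le2\min\{Mr^2,r,1\}$. Taking $r=|\xi(\bm\sigma)|$ gives
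\[
2M(1-\alpha)\le2\min\{M^2s^2,s,1\}.
\]
For the opposite estimate, note that $\int_a^b(1-\cos t)t^{-2}\diff t\ge c_0\min\{b,1,1/a\}$ whenever $b\ge2a>0$, with an absolute $c_0>0$. One checks this separately for $b\le1$, for $a\le1\le b$ and for $a\ge1$. Hence for $s/2\le r\le Ms$
\[
\int_{1/M}^{M^2}\frac{1-\cos rt}{t^2}\diff t\ge c_0r\min\{M^2r,1,M/r\}\ge\frac{c_0r}2\min\{M^2s,1,1/s\}.
\]
The values $r=|\xi(\bm\tau)|$ in this range contribute at least $s/2$ to the expectation $s$. Therefore $2M(1-\beta)\ge\frac{c_0}4\min\{M^2s^2,s,1\}$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\chi$ be a real continuous positive definite function on $\M$, and let $\psi\eqset\chi(0)-\chi$. For any $u\in\Cset$ and $\epsilon>0$ there is $u'\in\Cset$ with $\|u'-u\|\ge1/13$ and $\psi(u'-u)<\epsilon$.
\end{lemma}

\begin{proof}
The function $\psi$ is bounded and $\sqrt\psi$ is subadditive. Subdividing segments if necessary, write $u=\sum_I\lambda_Im_I$ as a convex combination over horizontal segments which have at most endpoints in common. We will choose $\delta>0$, an integer $N$ and an even integer $L$, in this order. Take $n,\bm\sigma,\bm\tau,\bm R,\bm R'$ from Lemmas~\ref{lem:grid} and~\ref{lem:amplitudes} for this $\delta$.

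On top of each $I$ place an array of squares of side $|I|/L$, with $L$ columns and $N$ rows. We take $L$ so large that all the squares have disjoint interiors. Let $h_{Iij}$ be the composition of a dilation and a translation which maps $[0,n]^2$ onto the square in column $i$ and row $j$. For $z\in\M$ supported on $\Gamma$ and $1\le j\le N$ define
\[
T_jz\eqset\sum_I\frac{\lambda_I}{n|I|}\sum_{i=1}^L(-1)^i(h_{Iij})_\#z,\qquad u_j\eqset\sum_I\sum_{i=1}^L\sum_{e\in\mathcal E}\frac{\lambda_I}{Ln^2}\,m_{h_{Iij}(e)}.
\]
Since $h_{Iij}$ has ratio $|I|/(Ln)$, we have $\|T_jz\|\le\|z\|/n^2$. The measure $u_j$ arises from $u$ when each $m_I$ is replaced by an average of its vertical translates by at most $N|I|/L$. Hence $\|u_j-u\|\le2N/L$. If $\sigma=\sum\omega_em_e$ is a value of $\bm\sigma$, then $\|T_j\sigma\|\le1$ and
\begin{equation}\label{eq:inC}
u_j+T_j\sigma=\sum_I\sum_{i=1}^L\sum_{e\in\mathcal E}\frac{\lambda_I}{Ln^2}\bigl(1+(-1)^i\omega_e\bigr)m_{h_{Iij}(e)}\in\Cset,
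\end{equation}
because the coefficients are nonnegative and, $L$ being even, their sum is one.

Using independent copies of all the random elements, put
\[
\bm v\eqset\frac1{N\E\bm R}\sum_{j=1}^N\bm R_jT_j\bm\sigma_j,\qquad \bm w\eqset\frac1{N\E\bm R}\sum_{j=1}^N\bm R'_jT_j\bm\tau_j.
\]
Then $\E\|\bm w\|\le3\delta$. For a linear functional $\xi$, symmetry and independence give $\E\cos\xi(\bm v)=\prod\alpha_j$ and $\E\cos\xi(\bm w)=\prod\beta_j$, where each pair $\alpha_j,\beta_j$ is as in Lemma~\ref{lem:amplitudes}. With $b\eqset\sum(1-\beta_j)$ we get
\[
1-\prod\alpha_j\le\min\{2,C_0b\}\le4C_0(1-e^{-b})\le4C_0\Bigl(1-\prod\beta_j\Bigr).
\]
The vectors $\bm v,\bm w$ take values in a finite-dimensional subspace. By Bochner's theorem, on this subspace $\psi$ is a positive mixture of functions $1-\cos\xi(\cdot)$. Consequently $\E\psi(\bm v)\le4C_0\E\psi(\bm w)$. As $\psi$ is bounded and continuous and $\psi(0)=0$, we can fix $\delta$ so that $\E\psi(\bm v)\le\epsilon/16$ for all $N$ and $L$.

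Take $\eta\in(0,10^{-3})$ such that $\psi(z)<\epsilon/4$ for $\|z\|\le2\eta$. By the law of large numbers, fix $N$ such that $\bm\theta\eqset\sum\bm R_j/(N\E\bm R)$ satisfies $|\bm\theta-1|\le\eta$ with probability greater than $1/2$. Then fix $L$ as above with $2N/L\le\eta$. By Markov's inequality there is an outcome $(R_j,\sigma_j)_{j\le N}$ for which $|\theta-1|\le\eta$ and $\psi(v)<\epsilon/4$. Set
\[
r_j\eqset\frac{R_j}{R_1+\dots+R_N},\qquad u'\eqset\sum_jr_j(u_j+T_j\sigma_j).
\]
Then $u'\in\Cset$ by~\eqref{eq:inC}. Since $v/\theta=\sum r_jT_j\sigma_j$ has norm at most one,
\[
\|u'-u-v/\theta\|\le\eta,\qquad\|u'-u-v\|\le2\eta.
\]
Subadditivity of $\sqrt\psi$ now gives $\psi(u'-u)<\epsilon$.

Finally, let $\phi_j$ correspond to $\sigma_j$ in Lemma~\ref{lem:grid}(2). The function equal to $(-1)^i\frac{|I|}{Ln}\phi_j\circ h_{Iij}^{-1}$ on each square and to zero elsewhere is $1$-Lipschitz, and its integral against each $T_j\sigma_j$ equals $1/(4\pi)$. Therefore $\|u'-u\|\ge1/(4\pi)-\eta>1/13$.
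\end{proof}

\subsection{Maps into Banach lattices}

Property (L2) applies only to bounded maps. The next lemma lets us cut an unbounded map down to a prescribed size while keeping its increments up to that size.

\begin{lemma}\label{lem:cut}
There is a Lipschitz map $H\colon\rset\times[0,\infty)\to\ell^1$ such that $|H(s,a)|_1\le4a$ and
\[
|H(s,a)-H(s',a')|_1\ge\tfrac14\min\{a,|s-s'|\}.
\]
\end{lemma}

\begin{proof}
Consider the probability vectors $\Lambda(s)\eqset\bigl((1-|s-l|)_+\bigr)_{l\in\zset}$. Some interval $[l-1,l]$ contains a part of $[s,s']$ of length at least $\frac12\min\{1,|s-s'|\}$. Comparing the sums of the coordinates with indices $\ge l$, we get $|\Lambda(s)-\Lambda(s')|_1\ge\min\{1,|s-s'|\}$. For $0\le t\le1$ we have $|\Lambda(s)-t\Lambda(s')|_1\ge1-t$, and so by the triangle inequality
\begin{equation}\label{eq:tent}
|\Lambda(s)-t\Lambda(s')|_1\ge\tfrac12\min\{1,|s-s'|\}.
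\end{equation}
Take a Lipschitz function $0\le\zeta\le1$ equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,4)$, and put
\[
H(s,a)\eqset\bigl(2^k\zeta(2^{-k}a)\Lambda(2^{-k}s)\bigr)_{k\in\zset}\in\ell^1(\zset^2).
\]
The coordinates of $H$ are uniformly Lipschitz and at most six of them are nonzero at any point, so $H$ is Lipschitz. Its norm is at most $\sum_{2^k<2a}2^k\le4a$. For the lower bound apply~\eqref{eq:tent} to the block with $2^k\le a<2^{k+1}$.
\end{proof}

\begin{theorem}\label{thm:collapse}
Let $Y$ be a Banach lattice of finite cotype and $f\colon\M\to Y$ a uniformly continuous map. Then
\[
\inf\bigl\{\|f(z)-f(z')\|:\|z-z'\|\ge1/13\bigr\}=0.
\]
\end{theorem}

\begin{proof}
Assume that the infimum is $\delta>0$. Since $\M$ is separable, we may take $Y$ separable and realize it as in (L1). The modulus of continuity $\omega$ of $f$ is everywhere finite, because $\M$ is a normed space. Following~\cite{AMM}, we average with a translation invariant mean $\mean_z$ on the bounded functions of $z\in\M$.

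We claim that for any bounded uniformly continuous map $a\colon\M\to Y$ with $a\ge0$, any $u\in\Cset$ and $\epsilon>0$ there is $u'\in\Cset$ with $\|u'-u\|\ge1/13$ and
\begin{equation}\label{eq:overlap}
\mean_z\bigl\|a(z)\wedge|f(z+u')-f(z+u)|\bigr\|<\epsilon.
\end{equation}
Indeed, applying $H$ pointwise, define $F(z)\eqset H\bigl(f(z+u),a(z)\bigr)\in Y(\ell^1)$. By Lemma~\ref{lem:cut} this map is bounded and uniformly continuous, and the norm in~\eqref{eq:overlap} is at most $4\|F(z+v)-F(z)\|$, where $v=u'-u$. Composing $F$ with the map from (L2), we obtain a bounded uniformly continuous map $G$ into a real Hilbert space. Since the inverse of the map from (L2) is uniformly continuous and $F$ is bounded, there is $C_\epsilon$ such that
\[
\|F(z)-F(z')\|\le\epsilon/8+C_\epsilon\|G(z)-G(z')\|^2\quad\text{for all }z,z'.
\]
The function $\chi(v)\eqset\mean_z\langle G(z+v),G(z)\rangle$ is continuous and positive definite, and $\mean_z\|G(z+v)-G(z)\|^2=2\bigl(\chi(0)-\chi(v)\bigr)$. So the claim follows from Lemma~\ref{lem:step}.

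Fix $K\in\nset$, $\epsilon\eqset\delta/(2K^2)$ and $u_0\in\Cset$. Choose $u_1,\dots,u_K\in\Cset$ successively, writing $y_i(z)\eqset f(z+u_i)-f(z+u_{i-1})$: the point $u_i$ is given by the claim for $u=u_{i-1}$ and $a=\sum_{j<i}|y_j|$. Adding the $K$ inequalities~\eqref{eq:overlap}, we find a point $z$ at which the vectors $y_i=y_i(z)$ satisfy
\[
\|y_i\|\ge\delta,\qquad\bigl\||y_i|\wedge|y_j|\bigr\|\le K\epsilon\quad(i\ne j).
\]
The vectors $b_i\eqset\bigl(|y_i|-\sum_{j\ne i}|y_j|\bigr)_+$ are pairwise disjoint, $\|b_i\|\ge\delta-K^2\epsilon=\delta/2$, and
\[
\sum_ib_i\le\Bigl|\sum_iy_i\Bigr|=|f(z+u_K)-f(z+u_0)|.
\]
As $\|u_K-u_0\|\le2$, the $q$-concavity of $Y$ gives $K^{1/q}\delta/2\le C_Y\omega(2)$. This is false for large $K$.
\end{proof}

\section{The case of \texorpdfstring{$\rset^d$}{Rd}}\label{sec:euclidean}

By a \emph{convex cost} we mean, as in~\cite[Section~4]{Kroshnin}, a function $c(x,y)=g(x-y)$ on $\rset^d$ satisfying Assumption~\ref{asm}, where $g$ is convex, $g(0)=0$ and $g>0$ elsewhere. Since $g(-x)\le A+Bg(x)$, replacing $g(x)$ by $\max\{g(x),g(-x)\}$ does not change the classes. We therefore assume that $g$ is even.

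\subsection{The line and concave costs}

The two positive statements below follow from standard constructions.

\begin{lemma}\label{lem:line}
Every convex cost on $\rset$ admits an $L^q$-test for some $q<\infty$.
\end{lemma}

\begin{proof}
There is $K$ such that $2g(t)\le g(2t)\le Kg(t)$ for $t\ge1$. Take $q$ with $2^q>K$ and put
\[
\tilde g(s)\eqset\sum_{k\ge0}g(2^k)\bigl|e^{i2^{-k}s}-1\bigr|^q.
\]
This function is bounded on $[-1,1]$. For $2^m\le|s|<2^{m+1}$, $m\ge0$, the term with $k=m$ is comparable to $g(s)$, and the remaining terms are dominated by two geometric series with sum $O(g(2^m))$. So $1+\tilde g$ is comparable to $1+g$. In terms of quantile functions, $J(\mu,\nu)=\int_0^1g(F_\mu^{-1}-F_\nu^{-1})\diff t$~\cite[Chapter~2]{Santambrogio}. Hence the real and imaginary parts of
\[
Q(\mu)(t,k)\eqset g(2^k)^{1/q}\exp\bigl(i2^{-k}F_\mu^{-1}(t)\bigr)
\]
form an $L^q$-test.
\end{proof}

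The next lemma is a form of the wavelet description of concave costs, cf.~\cite{ShirdhonkarJacobs}.

\begin{lemma}\label{lem:concave}
For $0<p<1$ the cost $|x-y|^p$ on $\rset^d$ admits an $\ell^1$-test.
\end{lemma}

\begin{proof}
For $k\ge0$ and $l\in\zset^d$ put $\Lambda_{k,l}(x)\eqset\prod_i(1-|2^{-k}x_i-l_i|)_+$ and $Q(\mu)_{k,l}\eqset2^{kp}\int\Lambda_{k,l}\diff\mu$. Since
\[
\sum_{k,l}2^{kp}|\Lambda_{k,l}(x)-\Lambda_{k,l}(y)|\le C\sum_k2^{kp}\min\{1,2^{-k}|x-y|\}\le C'|x-y|^p,
\]
we have $\|Q(\mu)-Q(\nu)\|_1\le C'J(\mu,\nu)$. Conversely, let this norm be finite. Take a bounded $\phi$ with $|\phi(x)-\phi(y)|\le|x-y|^p$ and its interpolants $\phi_k\eqset\sum_l\phi(2^kl)\Lambda_{k,l}$. Then $|\phi-\phi_k|\le C2^{kp}$, and $\phi_k-\phi_{k+1}$ is a combination of the $\Lambda_{k,l}$ with coefficients $O(2^{kp})$. Moreover, $\int\phi_k\diff(\mu-\nu)\to0$ as $\phi$ is bounded. Summing over $k$ gives $\int\phi\diff(\mu-\nu)\le C''(1+\|Q(\mu)-Q(\nu)\|_1)$. By Kantorovich--Rubinstein duality, $\mu\sim\nu$.
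\end{proof}

\subsection{Convex costs in higher dimensions}\label{subsec:main}

Let $\M_0\subset\M$ be the countable dense subgroup of measures with rational masses at rational points. We first place copies of its finite subsets in the tail of a probability measure. A heavy background on a grid makes the cost behave linearly. This device is used in~\cite{ANN}, where the embedding of the planar $1$-Wasserstein metric into the quadratic cost is credited to T.~Austin and A.~Naor.

\begin{lemma}\label{lem:coding}
Take a convex cost on $\rset^d$, $d\ge2$, and nonempty finite sets $A_n\subset\M_0$, $n\ge1$. There is a continuous map $z\mapsto\mu_z$ from $\prod_nA_n$ to $\Prsp{\rset^d}$ such that
\[
\frac1{\sqrt2}\sum_n\|z_n-z'_n\|\le J(\mu_z,\mu_{z'})\le\sqrt2\sum_n\|z_n-z'_n\|.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_n$ be a finite square grid of mesh $h_n$, with more than one point, which supports all elements of $A_n$. Let $m_n$ exceed twice the total variation of each of them. Choose $s_n$ so large that $h_nm_n|\Gamma_n|/s_n\le2^{-n}$.

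In a fixed two-dimensional subspace of $\rset^d$ the set $\{g\le s_n\}$ is the unit ball of a norm. Take an Auerbach basis $e_n,e'_n$ for it, i.e.\ unit vectors such that the norm of $ie_n+je'_n$ is at least $\max\{|i|,|j|\}$. By convexity,
\begin{equation}\label{eq:auerbach}
g(\pm e_n)=g(\pm e'_n)=s_n,\qquad g(ie_n+je'_n)\ge s_n\max\{|i|,|j|\}\quad(i,j\in\zset).
\end{equation}
Put $P_n(t)\eqset o_n+(t_1e_n+t_2e'_n)/h_n$, $X_n\eqset P_n(\Gamma_n)$ and $b_n\eqset s_n\diam\Gamma_n/h_n$; also put $X_0\eqset\{0\}$ and $b_0\eqset0$. Choose the points $o_n$ successively so that $g(x-y)\ge b_n+b_l$ for $x\in X_n$, $y\in X_l$, $n\ne l$. Define
\[
\mu_z\eqset m_0\delta_0+\sum_n\frac{h_n}{s_n}(P_n)_\#\Bigl(z_n+m_n\sum_{t\in\Gamma_n}\delta_t\Bigr),
\]
where the normalizing mass $m_0\ge0$ does not depend on $z$.

Take an optimal plan for the Euclidean distance between the positive and negative parts of $z_n-z'_n$. Replace each of its moves from $t$ to $t'$ by a shortest grid path, which has at most $\sqrt2|t-t'|/h_n$ edges. The resulting flow takes at most $m_n/2$ out of any vertex, and at least this mass is present there. So all its moves along single edges can be performed at once. By~\eqref{eq:auerbach}, the corresponding plan on $X_n$ costs at most $\sqrt2\|z_n-z'_n\|$. This proves the upper bound.

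For the lower bound take $1$-Lipschitz functions $\phi_n$ with $\int\phi_n\diff(z_n-z'_n)=\|z_n-z'_n\|$ and $|\phi_n|\le\diam\Gamma_n$ on $\Gamma_n$. Define $\Phi(P_n(t))\eqset s_n\phi_n(t)/(\sqrt2h_n)$ on $X_n$ for $1\le n\le N$, and $\Phi\eqset0$ on the other sets $X_n$. By~\eqref{eq:auerbach} and the choice of $o_n$, we have $\Phi(x)-\Phi(y)\le g(x-y)$ on $\bigcup X_n$. Therefore
\[
J(\mu_z,\mu_{z'})\ge\int\Phi\diff(\mu_z-\mu_{z'})=\frac1{\sqrt2}\sum_{n\le N}\|z_n-z'_n\|.\qedhere
\]
\end{proof}

Now we extract uniform estimates from a test that is merely Borel, by the method of~\cite{DoughertyHjorth}.

\begin{lemma}\label{lem:baire}
Let $Z\eqset\prod_nA_n$, and let $Q\colon Z\to V$ be a Borel map such that $Q(z)-Q(z')\in Y$ iff $\sum\|z_n-z'_n\|<\infty$. Then there are $n_1<n_2<\dots$ and maps $f_k\colon A_{n_k}\to Y$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that for all large $k$ and all $a,a'\in A_{n_k}$
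\begin{align}
\|a-a'\|<\delta&\implies\|f_k(a)-f_k(a')\|<\epsilon,\label{eq:upper}\\
\|f_k(a)-f_k(a')\|<\delta&\implies\|a-a'\|<\epsilon.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
By the Lusin--Souslin theorem~\cite[Theorem~15.1]{Kechris}, a Borel map into $V$ with values in $Y$ is Borel for the norm of $Y$. For a finite initial word $w$ let $wz$ denote $z$ with its first coordinates overwritten by $w$, and put $D_w(z)\eqset Q(wz)-Q(z)\in Y$. There is a decreasing sequence of dense open sets $G_k\subset Z$ such that the restrictions of $Q\colon Z\to V$ and of all $D_w\colon Z\to Y$ to $\bigcap G_k$ are continuous~\cite[Theorem~8.38]{Kechris}.

There are $z^*\in Z$ and $n_1<n_2<\dots$ such that $\bigcap G_k$ contains
\[
Z'\eqset\bigl\{z:z_n=z^*_n\text{ for }n\notin\{n_1,n_2,\dots\}\bigr\}.
\]
Indeed, given $n_k$, go through the finitely many words of length $n_k$, each time extending a common continuation so that the word followed by this continuation defines a cylinder inside $G_k$. Use the continuation as the next coordinates of $z^*$, and let $n_{k+1}$ be the first index after it. The coordinates $z^*_{n_k}$ are arbitrary.

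Let $z^*[k,a]$ be $z^*$ with the coordinate $n_k$ replaced by $a$, and put $f_k(a)\eqset Q(z^*[k,a])-Q(z^*)$. Each $D_w$ is continuous on $Z'$ at $z^*$. So after passing to a subsequence of $(n_k)$, and shrinking $Z'$ accordingly, we may assume that
\[
\|D_w(z^*[k,a])-D_w(z^*)\|\le2^{-k}
\]
for all $a\in A_{n_k}$ and all words $w$ of length $n_{k-1}$, where $n_0\eqset0$. For $z\in Z'$ let $z^k$ agree with $z$ up to the index $n_k$ and with $z^*$ afterwards. If $w$ is the initial word of $z$ of length $n_{k-1}$, the last inequality reads
\[
\|Q(z^k)-Q(z^{k-1})-f_k(z_{n_k})\|\le2^{-k}.
\]
Since $Q(z^k)\to Q(z)$ in $V$, the series $\sum f_k(z_{n_k})$ converges in $V$, and its sum differs from $Q(z)-Q(z^*)$ by an element of $Y$. Consequently, for any $a_k,a'_k\in A_{n_k}$ and $y_k\eqset f_k(a_k)-f_k(a'_k)$, the series $\sum y_k$ converges in $V$ and
\begin{equation}\label{eq:modular}
\sum_ky_k\in Y\iff\sum_k\|a_k-a'_k\|<\infty.
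\end{equation}

Suppose that~\eqref{eq:lower} fails for some $\epsilon$. Choosing suitable pairs along a subsequence and $a_k=a'_k$ elsewhere, we get $\sum\|y_k\|<\infty$ with $\|a_k-a'_k\|\ge\epsilon$ infinitely often. This contradicts~\eqref{eq:modular}.

If~\eqref{eq:upper} fails, we get in the same way $\sum\|a_k-a'_k\|<\infty$ with $\|y_k\|\ge\epsilon$ infinitely often. By~\eqref{eq:modular}, $t\mapsto\sum t_ky_k$ is a Borel map from $\{0,1\}^\nset$ to $Y$. As $Y$ is separable, some set of positive coin-tossing measure is mapped into a set of diameter less than $\epsilon$. For every large $k$, such a set contains two points which differ only in the $k$-th coordinate, as one sees by approximating it with a finite union of cylinders. Thus $\|y_k\|<\epsilon$ for all large $k$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For a convex cost on $\rset^d$ the following conditions are equivalent:
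\begin{enumerate}
\item $d=1$;
\item there is an $L^q$-test for some $q\in[1,\infty)$;
\item there is a $Y$-test for some Banach lattice $Y$ of finite cotype.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:line} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is clear. Suppose that $d\ge2$ and that $Q$ is a test as in (3). Take finite sets $A_n$ containing $0$ and increasing to $\M_0$. By Lemma~\ref{lem:coding}, the map $z\mapsto Q(\mu_z)$ satisfies the hypothesis of Lemma~\ref{lem:baire}. Let $f_k$ be the resulting maps.

Fix $a\in\M_0$, and take $N$ with $\|a\|/N<\delta$, where $\delta$ corresponds to $\epsilon=1$ in~\eqref{eq:upper}. For large $k$ all the points $ja/N$, $0\le j\le N$, lie in $A_{n_k}$, so $\|f_k(a)-f_k(0)\|\le N$. Hence the sequence $f_k(a)-f_k(0)$ defines an element $f(a)$ of the ultrapower of $Y$ along a fixed free ultrafilter. This ultrapower is a Banach lattice of finite cotype.

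By~\eqref{eq:upper} the map $f$ is uniformly continuous on $\M_0$, so it extends to a uniformly continuous map on $\M$. By~\eqref{eq:lower} with $\epsilon=1/14$ and by continuity, $\|f(z)-f(z')\|$ is bounded away from zero for $\|z-z'\|\ge1/13$. This contradicts Theorem~\ref{thm:collapse}.
\end{proof}

Together with Lemma~\ref{lem:concave}, this settles the question for all power costs.

\begin{corollary}
The cost $|x-y|^p$ on $\rset^d$, $p>0$, admits an $L^q$-test for some $q\in[1,\infty)$ iff $d=1$ or $p<1$.
\end{corollary}

\begin{corollary}[no reduction to the line]
Let $J$ be generated by a convex cost on $\rset^d$, $d\ge2$, and $J'$ by a convex cost on $\rset$. There is no Borel map $\Psi\colon\Prsp{\rset^d}\to\Prsp{\rset}$ such that $J(\mu,\nu)<\infty$ iff $J'\bigl(\Psi(\mu),\Psi(\nu)\bigr)<\infty$.
\end{corollary}

\begin{proof}
The composition of $\Psi$ with the test from Lemma~\ref{lem:line} would be an $L^q$-test for $J$.
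\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies, for example, to the monotone map from a reference measure to $\mu$, to the family of quantile functions of the projections of $\mu$, to kernel and wavelet transforms, and to all their Borel modifications. The cotype hypothesis cannot be dropped, since Theorem~\ref{thm:existence} provides a test in the lattice $(\bigoplus_k\ell^\infty_{n_k})_{\ell^p}$. For convex costs with $d\ge2$ the numbers $n_k$ in~\eqref{eq:series} are thus necessarily unbounded.
\end{remark}

\end{document}
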